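# A successive projection method without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive projection method of Dykstra and Han finds the projection of a point onto an intersection of m closed convex sets, in the norm given by a symmetric positive definite operator Q. We drop the symmetry of Q, so that the problem becomes a variational inequality. The setting is a real Hilbert space, Q is bounded and coercive, m ≥ 2, and the intersection is only assumed to be nonempty. Han's iteration, with projections defined by Q and a relaxation factor ω ∈ (0, 2), converges in norm to the solution if the sector angle of Q is below an explicit threshold θₘ(ω). The threshold cannot be increased for any m or ω, and θₘ(1) = π/(2m). A version with ordinary orthogonal projections converges for every such Q, provided that the constant factor ω satisfies an explicit upper bound. Both results come with an error estimate whose constant does not depend on the sets.

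*Key words:* Successive projection, Dykstra's algorithm, variational inequality, nonsymmetric operator, relaxation.

## 1. Introduction

Let $C_1,\dots,C_m$, $m\ge2$, be closed convex subsets of a real Hilbert space $H$, with $C:=C_1\cap\dots\cap C_m\neq\emptyset$. Given $d\in H$, we study the problem

$$\text{(P)}\qquad\text{find }\bar x\in C\text{ such that }\langle v-\bar x,\,Q(d-\bar x)\rangle\le0\quad\text{for all }v\in C.$$

Here $Q$ is a bounded linear operator which is coercive: $\langle v,Qv\rangle\ge\alpha\|v\|^2$ for some $\alpha>0$ and all $v$. By the Lions–Stampacchia theorem [13], such a problem has exactly one solution. If $Q$ is symmetric, $\bar x$ is the point of $C$ nearest to $d$ in the norm $\|v\|_Q:=\langle v,Qv\rangle^{1/2}$.

For symmetric $Q$ and $H=R^n$, Han [9, Theorem 4.8] proved that successive projections onto the $C_i$, corrected by stored normal vectors, converge to $\bar x$. His hypothesis is that some point of $C$ is interior to all the nonpolyhedral sets. The same iteration had been introduced by Dykstra [7], and Boyle and Dykstra [4] proved norm convergence in Hilbert space assuming only $C\ne\emptyset$. Later work treats simultaneous projections [8, 11], other orders of the sets [10], Bregman distances [3] and rates of convergence [14, 17]. All of these results concern minimization problems, for which the method is a descent method on a dual objective. No such objective is available when $Q$ is not symmetric.

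Other methods are known for nonsymmetric problems. Dual forward–backward splitting [16] updates the multipliers simultaneously. Cyclic updates have been analyzed with diminishing steps or a strong monotonicity condition [5], and with extrapolation and averaging [15]. When applied to the dual of (P), these results presuppose a dual solution, and the dual operator is in general not strongly monotone. For nonsymmetric linear complementarity problems, Ahn [1] proved convergence of relaxation methods under a spectral radius condition, which covers certain diagonally dominant matrices.

We extend the theorems of Han and of Boyle and Dykstra to nonsymmetric $Q$. Define the *angle* $\theta=\theta(Q)$ as the least number in $[0,\pi/2)$ such that

$$|\langle u,Qv\rangle-\langle v,Qu\rangle|\le2\tan\theta\,\|u\|_Q\|v\|_Q\qquad\text{for all }u,v\in H.$$

Thus $Q$ is symmetric exactly when $\theta=0$. We prove the following, with no constraint qualification and without assuming that multipliers exist.

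* Han's iteration, with its formulas unchanged, converges in norm to $\bar x$ if $\theta<\pi/(2m)$. In $R^n$ this condition characterizes the matrices $Q$ for which it converges for all sets and all $d$.
* For each relaxation factor $\omega\in(0,2)$ there is an explicit threshold $\theta_m(\omega)$ below which the iteration converges, and this threshold cannot be increased. It never exceeds $\pi/4$.
* If orthogonal projections are used instead, the restriction on the angle disappears. Every coercive $Q$ can then be handled with a sufficiently small constant $\omega$.

In place of dual descent we use two inequalities for fractional differences of the iterates. They belong to the multiplier technique of Zames and Falb [20] and Willems and Brockett [18], which Lessard, Recht and Packard [12] applied to optimization algorithms. The particular feature of our argument is the use of two multipliers with the same phase and different orders. The first gives convergence on average. The second limits the drift of the iterates, and together they give convergence of the whole sequence.

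Section 2 states the method and the hypotheses. Section 3 collects the dual estimates. Convergence and sharpness are proved in Section 4, and Section 5 contains two applications.

As in [9], $\delta^*(\cdot\mid S)$ is the support function of a set $S$, and a sum over $i$ runs from $1$ to $m$. The normal cone of $S$ at $p\in S$ is $N_S(p)$, and writing $w\in N_S(p)$ includes the assertion $p\in S$. The imaginary unit is $\mathrm i$, and complex powers are principal. Operators are extended to the complexification $H_{\mathbb C}$, whose inner product is linear in the first argument. With $\tau:=\tan\theta$, the definition of the angle gives

$$|\mathrm{Im}\langle Q\xi,\xi\rangle|\le\tau\,\mathrm{Re}\langle Q\xi,\xi\rangle\qquad(\xi\in H_{\mathbb C}).\tag{1.1}$$

Substituting $\xi=Q^{-1}\eta$ shows that $Q^{-1}$ is coercive and also satisfies (1.1).

## 2. The method

Let $B$ be a bounded coercive operator. For $a\in H$, let $P_i(a)$ be the unique point $p\in C_i$ such that

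$$\langle v-p,\,B(a-p)\rangle\le0\qquad\text{for all }v\in C_i.$$

If $B$ is a multiple of the identity, $P_i$ is the ordinary nearest point projection.

**The method.** Fix $\omega\in(0,2)$. Choose any $y_1^{(0)},\dots,y_m^{(0)}\in H$ and put $x_m^{(0)}=d-Q^{-1}B\sum_iy_i^{(0)}$. For $k=1,2,\dots$, put $x_0^{(k)}=x_m^{(k-1)}$ and compute, for $i=1,\dots,m$,

$$\begin{aligned}
p_i^{(k)}&=P_i\big(x_{i-1}^{(k)}+\omega^{-1}y_i^{(k-1)}\big),\\
y_i^{(k)}&=y_i^{(k-1)}+\omega\big(x_{i-1}^{(k)}-p_i^{(k)}\big),\\
x_i^{(k)}&=x_{i-1}^{(k)}+Q^{-1}B\big(y_i^{(k-1)}-y_i^{(k)}\big).
\end{aligned}$$

For $B=Q$, $\omega=1$ and $y_i^{(0)}=0$ we have $x_i^{(k)}=p_i^{(k)}$, and these are the formulas of [9]. We call this case *Han's method*. Whenever $B=Q$, the factor $Q^{-1}B$ drops out of the last line.

Write $x^{(k)}=x_m^{(k)}$ and $w_i^{(k)}=By_i^{(k)}$. By construction, for $k\ge1$,

$$w_i^{(k)}\in N_{C_i}(p_i^{(k)}),\qquad\sum_iw_i^{(k)}=Q(d-x^{(k)}).\tag{2.1}$$

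Put $R:=(2-\omega)/\omega$ and

$$\theta_m(\omega):=\begin{cases}\dfrac\pi4-\dfrac12\arctan\Big(\dfrac1R\cot\dfrac\pi m\Big),&0<\omega\le1,\\[2ex]\arctan\Big(R\tan\dfrac\pi{2m}\Big),&1\le\omega<2.\end{cases}$$

Both expressions equal $\pi/(2m)$ at $\omega=1$. We shall prove convergence under either of the following hypotheses.

**(I)** $B=Q$ and $\theta<\theta_m(\omega)$.

**(II)** $B$ is symmetric, $\langle v,Q^{-1}v\rangle\le\langle v,B^{-1}v\rangle$ for all $v\in H$, and

$$\frac{2-\omega}{\omega}>\frac{7m\tan\theta}{\cos\theta}.$$

In (II) one may take $B=\alpha I$, because $\|Q^{-1}\|\le1/\alpha$. The largest admissible choice is $B_0$, the inverse of the symmetric part of $Q^{-1}$. For any $Q$, the last inequality in (II) holds for all small $\omega$. For symmetric $Q$ and $B=Q$, both hypotheses hold for every $\omega\in(0,2)$.

## 3. Dual estimates

A *multiplier* for (P) is a tuple $(v_1,\dots,v_m)$ with $v_i\in N_{C_i}(\bar x)$ and $\sum_iv_i=Q(d-\bar x)$. There may be none, so we measure how well these conditions can be approximated. Let

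$$D^2:=\|d-\bar x\|^2+\sum_i\|y_i^{(0)}\|^2 .$$

For a given $\beta\in(0,1)$ and for $L\ge1$, define

$$\Phi(L):=\inf_{v_1,\dots,v_m}\Big\{\sum_i\delta^*(v_i\mid C_i-\bar x)+\Big\|Q(d-\bar x)-\sum_iv_i\Big\|^2+L^{-\beta}\Big(D^2+\sum_i\|v_i\|^2\Big)\Big\}.$$

**Lemma 3.1.** *The function $\Phi$ is finite and nonincreasing, $L\Phi(L)$ is nondecreasing, and $D^2\le L^\beta\Phi(L)$. Moreover $\Phi(L)\to0$ as $L\to\infty$. If a multiplier exists, then $\Phi(L)=O(L^{-\beta})$.*

**Proof.** The support functions are nonnegative, since $0\in C_i-\bar x$. All assertions except $\Phi(L)\to0$ now follow from the definition. For that one, let

$$\phi(v)=\inf\Big\{\sum_i\delta^*(v_i\mid C_i-\bar x):\sum_iv_i=v\Big\}.$$

This function is convex and nonnegative, and $\phi(0)=0$. Its conjugate is the sum of the indicator functions of the sets $C_i-\bar x$, which is the indicator function of $C-\bar x$. By the Fenchel–Moreau theorem [2], the lower semicontinuous hull of $\phi$ equals its biconjugate $\delta^*(\cdot\mid C-\bar x)$. By (P), this vanishes at $Q(d-\bar x)$.

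Hence the first two terms in the definition of $\Phi$ can be made arbitrarily small by a choice of the $v_i$. For each such choice the third term tends to zero as $L\to\infty$. □

The next lemma contains the two multiplier inequalities.

**Lemma 3.2.** *Let $S\subset H$ be convex, let $0<\gamma<1$, and let $w_j\in N_S(p_j)$ for $j\ge0$.*

(a) *Suppose that $0\in S$, and let $g_j$ be the coefficient of $\zeta^j$ in $(1-\zeta)^\gamma\sum_{l\ge0}w_l\zeta^l$. Then $\sum_{j=0}^n\langle p_j,g_j\rangle\ge0$ for all $n$.*

(b) *Suppose that $w_{-1}\in N_S(p_{-1})$, and let $u_j$ be the coefficient of $\zeta^j$ in $(1-\zeta)^\gamma\sum_{l\ge0}(p_l-p_{-1})\zeta^l$. Then $\sum_{j=0}^n\langle u_j,w_j-w_{j-1}\rangle\ge0$ for all $n$.*

**Proof.** Write $(1-\zeta)^\gamma=1-\sum_{l\ge1}c_l\zeta^l$. Then $c_1=\gamma$ and $c_{l+1}=c_l(l-\gamma)/(l+1)$. So the $c_l$ are positive and decreasing, and letting $\zeta\uparrow1$ shows that their sum is $1$.

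(a) Put $\sigma_j=\langle p_j,w_j\rangle$. Then $\sigma_j\ge0$ and $\langle p_j,w_{j-l}\rangle\le\sigma_{j-l}$ for $1\le l\le j$. Therefore

$$\sum_{j=0}^n\langle p_j,g_j\rangle\ge\sum_{j=0}^n\Big(\sigma_j-\sum_{l=1}^jc_l\sigma_{j-l}\Big)=\sum_{j=0}^n\sigma_j\Big(1-\sum_{l=1}^{n-j}c_l\Big)\ge0.$$

(b) Put $p_j=p_{-1}$ for $j<-1$, and $u_{-1}=0$. For $j\ge-1$ we have $u_j=\sum_{l\ge1}c_l(p_j-p_{j-l})$, so $\langle u_j,w_j\rangle\ge0$. For $j\ge0$,

$$u_j-u_{j-1}=(p_j-p_{j-1})+\sum_{l\ge2}(c_{l-1}-c_l)(p_{j-l}-p_{j-1}),$$

so $\langle u_j-u_{j-1},w_{j-1}\rangle\le0$. It follows that

$$\langle u_j,w_j-w_{j-1}\rangle\ge\langle u_j,w_j\rangle-\langle u_{j-1},w_{j-1}\rangle .$$

Summation gives the lower bound $\langle u_n,w_n\rangle\ge0$. □

The linear part of the method will be described by the operator functions

$$G(z):=(1-z)(\omega B)^{-1}+zQ^{-1},\qquad K(z):=\frac{1-z}{(1-z^m)^\beta}\,G(z)^{-1}.$$

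Hypotheses (I) and (II) enter the convergence proof only through the following lemma.

**Lemma 3.3.** *Assume* (I) *or* (II). *Then $G(z)^{-1}$ exists and is analytic on a neighborhood of the closed unit disk. There are $\beta\in(0,1)$ and $\kappa>0$, depending only on $m,\omega,Q,B$, such that*

$$\mathrm{Re}\langle K(z)\xi,\xi\rangle\ge\kappa\,\frac{|1-z|}{|1-z^m|^\beta}\,\|\xi\|^2\qquad(|z|<1,\ \xi\in H_{\mathbb C}).\tag{3.1}$$

*Under* (I) *with $\omega=1$, one may take $\beta=1/m$.*

**Proof.** Fix $\eta\ne0$ in $H_{\mathbb C}$ and write $\langle Q^{-1}\eta,\eta\rangle=n(1+\mathrm is)$ with $n,s$ real. Then $|s|\le\tau$, and $n/\|\eta\|^2$ lies between two positive constants. Under (I),

$$\langle G(z)\eta,\eta\rangle=\frac n\omega(1+\mathrm is)(1-\lambda z),\qquad\lambda=1-\omega.$$

Under (II), put $\omega'=\omega n/\langle B^{-1}\eta,\eta\rangle$. Then $\omega_0\le\omega'\le\omega$ for a constant $\omega_0>0$, and

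$$\langle G(z)\eta,\eta\rangle=\frac n{\omega'}(1-\lambda z),\qquad\lambda=1-\omega'(1+\mathrm is).$$

In this case $R':=(2-\omega')/\omega'\ge R>\tau^2$, and

$$|\lambda|^2=1-\omega'^2(R'-s^2)\le1-\omega_0^2(R-\tau^2).$$

In both cases $|\langle G(z)\eta,\eta\rangle|/\|\eta\|^2$ is bounded away from zero, uniformly in $\eta$ and $|z|\le1$. So $G(z)$ and its adjoint are bounded below, and $G(z)$ is invertible. The first assertion follows because the invertible operators form an open set.

For $\xi=G(z)\eta$ we have

$$\langle K(z)\xi,\xi\rangle=(1-z)(1-z^m)^{-\beta}\,\overline{\langle G(z)\eta,\eta\rangle}.$$

Its modulus is at least a positive constant times $|1-z||1-z^m|^{-\beta}\|\xi\|^2$. Its argument is $-\psi(z)-\arctan s$ under (I) and $-\psi(z)$ under (II), where

$$\psi(z)=\beta\operatorname{Arg}(1-z^m)+\operatorname{Arg}(1-\lambda z)-\operatorname{Arg}(1-z).$$

It therefore suffices to prove $|\psi|\le\pi/2-\theta_m(\omega)$ under (I), and $|\psi|\le\pi/2-\varepsilon$ under (II), with $\varepsilon>0$ independent of $\eta$.

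For fixed $\eta$, the function $\psi$ is bounded and harmonic in the disk, so it is the Poisson integral of its boundary values. Hence we need only consider $z=e^{\mathrm i\varphi}$ with $0<\varphi<2\pi$ and $z^m\ne1$. Let $\Omega\in(0,2\pi)$ be congruent to $m\varphi$ modulo $2\pi$, and let $q=\cot(\varphi/2)$. Then

$$\varphi\ge\frac\Omega m,\qquad\operatorname{Arg}(1-z^m)=\frac{\Omega-\pi}2,\qquad\frac{2z}{1-z}=-1+\mathrm iq.$$

*Case* (I). Here

$$\frac{1-(1-\omega)z}{1-z}=\frac\omega2(R+\mathrm iq)\quad\text{has argument}\quad f(\varphi):=\arctan\Big(\frac1R\cot\frac\varphi2\Big).\tag{3.2}$$

Set $f(0)=\pi/2$. We have

$$f'(\varphi)=-\frac{R/2}{R^2\sin^2(\varphi/2)+\cos^2(\varphi/2)}.$$

Thus $f$ is decreasing. On $[0,\pi]$ it is concave if $\omega\ge1$ and convex if $\omega\le1$. Since $f(\varphi)\le f(\Omega/m)$ and $\psi(\bar z)=-\psi(z)$,

$$|\psi|\le\max_{0\le u\le2\pi/m}\Big\{f(u)+\frac\beta2(mu-\pi)\Big\}.\tag{3.3}$$

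If $\omega\ge1$, choose $\beta=-2f'(\pi/m)/m$. Because $R\le1$, the denominator of $f'(\pi/m)$ is at least $(1+R^2)/2\ge R$, so $0<\beta\le1/m$. The function in braces is concave and stationary at $\pi/m$. Its maximum is therefore $f(\pi/m)=\pi/2-\theta_m(\omega)$. For $\omega=1$ this choice is $\beta=1/m$.

If $\omega<1$, choose $\beta=2\theta_m(\omega)/\pi\in(0,\tfrac12]$. The function in braces is convex. Since $f(2\pi/m)=\pi/2-2\theta_m(\omega)$, it equals $\pi/2-\theta_m(\omega)$ at both endpoints. So (3.3) again gives the required bound.

*Case* (II). Choose $\theta_1\in(\theta,\pi/2)$ such that $R_1:=7m\tau_1/\cos\theta_1<R$, where $\tau_1=\tan\theta_1$. Put

$$\theta_2=\arctan(2\tau_1),\qquad\beta=\frac{2\theta_2}\pi,\qquad\gamma=\theta_2\Big(1-\frac\Omega\pi\Big),\qquad g=\tan\gamma.$$

Then $|g|\le2\tau_1$. We claim that

$$\tau_1|q+g|-qg\le R_1.\tag{3.4}$$

Replacing $\varphi$ by $2\pi-\varphi$ changes the signs of both $q$ and $g$, so we may assume $q\ge0$. If $g\ge\tau_1$, the left side of (3.4) is at most $\tau_1g\le2\tau_1^2\le R_1$.

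If $g<\tau_1$, then $\Omega>\pi(\theta_2-\theta_1)/\theta_2$. Now

$$\theta_2-\theta_1\ge\sin(\theta_2-\theta_1)=\tau_1\cos\theta_1\cos\theta_2,\qquad\theta_2\le\frac\pi2\sin\theta_2=\pi\tau_1\cos\theta_2 .$$

Hence $\Omega>\cos\theta_1$ and $q\le2/\varphi\le2m/\cos\theta_1$. The left side of (3.4) is then at most $2\tau_1^2+3\tau_1q\le R_1$. This proves the claim.

The number $\psi(z)$ is an argument of $\chi:=e^{-\mathrm i\gamma}\big(R'-sq+\mathrm i(q-s)\big)$. By (3.4),

$$\mathrm{Re}\,\chi=\cos\gamma\,\big(R'+qg-s(q+g)\big)\ge\cos\theta_2\,\big(R-R_1+(\tau_1-\tau)|q+g|\big).$$

Since $g$, $s$ and $R'$ are bounded, $|\chi|$ is at most a constant times $1+|q+g|$. So $\cos\psi$ is bounded below by a positive constant. As $|\psi|<3\pi/2$, we obtain $|\psi|\le\pi/2-\varepsilon$. □

## 4. Convergence analysis

Through Theorem 4.4 we assume (I) or (II), and $\beta$ is the number given by Lemma 3.3. The letter $c$ denotes positive constants depending only on $m,\omega,Q,B$. Translating $d$ and the sets, we assume in the lemmas and proofs that $\bar x=0$.

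Number the individual steps by $t=(k-1)m+i-1$, and write $p_t,x_t,w_t$ for $p_i^{(k)},x_i^{(k)},w_i^{(k)}$. Thus $x_{-1}=x^{(0)}$ and $\|x_{-1}\|\le cD$. Put

$$h_t=w_{t-m}-w_t,\qquad\Delta_k^2=\sum_i\|w_i^{(k)}-w_i^{(k-1)}\|^2.$$

For $t\ge0$ the method gives

$$p_t=x_{t-1}+(\omega B)^{-1}h_t,\qquad x_t=x_{t-1}+Q^{-1}h_t.\tag{4.1}$$

For a sequence $(u_t)$, let $\hat u(z)=\sum_{t\ge0}u_tz^t$, regarded at first as a formal series. Let $[\,\cdot\,]_t$ denote the coefficient of $z^t$. From (4.1) we get $(1-z)\hat p=x_{-1}+G\hat h$, that is,

$$\hat h=G^{-1}\big((1-z)\hat p-x_{-1}\big).\tag{4.2}$$

For $L\ge2$ put $\rho=1-1/L$, and let $M[\,\cdot\,]$ be the mean value over the circle $|z|=\rho$. On this circle write

$$a=|1-z|,\qquad b=|1-z^m|.$$

Then $1/L\le b\le ma$ and $a,b\le2$. Also $|1-\rho^me^{\mathrm i\Omega}|\ge c^{-1}(L^{-1}+|\Omega|)$ for $|\Omega|\le\pi$. Integration gives

$$M[b^{-\beta}]\le c,\qquad M[a^{-1}b^{-\beta}]\le mM[b^{-1-\beta}]\le cL^\beta,\qquad M[b^{\beta-2}]\le cL^{1-\beta}.\tag{4.3}$$

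We shall use two further elementary facts. First, $\rho^t\ge1/2$ for $0\le t\le L/2$. Second, if all partial sums of a real series $\sum_ts_t$ are nonnegative, then so are those of $\sum_t\rho^{2t}s_t$, by summation by parts.

**Lemma 4.1.** *Let $(u_t)$ be a sequence in $H$, let $\Gamma$ be analytic in the unit disk with coefficients in $H$, and let $\varepsilon\ge0$. Suppose that*

$$\sum_{t=0}^T\rho^{2t}\langle u_t,[K\hat u-\Gamma]_t\rangle\le\varepsilon\qquad\text{for all }T.$$

*Then $\sum_t\rho^{2t}\|u_t\|^2<\infty$ and*

$$M[ab^{-\beta}\|\hat u\|^2]\le c\,M[a^{-1}b^\beta\|\Gamma\|^2]+c\,\varepsilon.$$

**Proof.** Let $U=\sum_{t\le T}u_tz^t$. The Taylor coefficients of $K$ map $H$ into $H$, and $[KU]_t=[K\hat u]_t$ for $t\le T$. By Parseval's identity the hypothesis says that $M[\mathrm{Re}\langle KU-\Gamma,U\rangle]\le\varepsilon$. Thus (3.1) yields

$$\kappa M[ab^{-\beta}\|U\|^2]\le M[\|\Gamma\|\|U\|]+\varepsilon\le\frac\kappa2M[ab^{-\beta}\|U\|^2]+\frac1{2\kappa}M[a^{-1}b^\beta\|\Gamma\|^2]+\varepsilon.$$

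This is the asserted bound for $U$, uniformly in $T$. The weight $ab^{-\beta}$ is continuous and positive on the circle. Hence $\sum_t\rho^{2t}\|u_t\|^2<\infty$, and we may let $T\to\infty$. □

The first multiplier gives estimates on average.

**Lemma 4.2.** *The series $\hat p$ and $\hat h$ converge in the open unit disk, and for every $L\ge2$,*

$$\text{(a)}\quad\sum_{t\ge0}\rho^{2t}\|p_t\|^2\le cL\Phi(L),\qquad\qquad\text{(b)}\quad M[b^{-\beta}\|\hat h\|^2]\le cL^\beta\Phi(L).$$

**Proof.** By the definition of $h_t$ and (4.2),

$$(1-z^m)\hat w=F-(1-z)G^{-1}\hat p,\qquad F(z):=\sum_iw_i^{(0)}z^{i-1}+G(z)^{-1}x_{-1}.$$

Hence $(1-z^m)^{1-\beta}\hat w=(1-z^m)^{-\beta}F-K\hat p$. Apply Lemma 3.2(a), with $\gamma=1-\beta$, to each residue class of $t$ modulo $m$. Adding the results and summing by parts, we obtain

$$\sum_{t=0}^T\rho^{2t}\big\langle p_t,[K\hat p-(1-z^m)^{-\beta}F]_t\big\rangle\le0\qquad\text{for all }T.\tag{4.4}$$

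Take any $v_1,\dots,v_m$ with $\sigma:=\sum_i\delta^*(v_i\mid C_i)<\infty$, and put $V(z)=\sum_iv_iz^{i-1}$. Write $(1-\zeta)^{-\beta}=\sum_j\alpha_j\zeta^j$, where $\alpha_j>0$. For $t=jm+i-1$ we have $p_t\in C_i$ and $[(1-z^m)^{-\beta}V]_t=\alpha_jv_i$. Therefore

$$\sum_{t=0}^T\rho^{2t}\big\langle p_t,[(1-z^m)^{-\beta}V]_t\big\rangle\le(1-\rho^{2m})^{-\beta}\sigma\le L^\beta\sigma.$$

Together with (4.4), this shows that Lemma 4.1 applies to $(p_t)$, with $\Gamma=(1-z^m)^{-\beta}(F-V)$ and $\varepsilon=L^\beta\sigma$.

Since $G(1)^{-1}=Q$, we have $F(1)=Qd$. As $G^{-1}$ is Lipschitz on the closed disk,

$$\|F(z)-V(z)\|^2\le2\Big\|Qd-\sum_iv_i\Big\|^2+ca^2\Big(D^2+\sum_i\|v_i\|^2\Big).$$

Insert this in Lemma 4.1, use (4.3), and take the infimum over the $v_i$. The result is

$$M[ab^{-\beta}\|\hat p\|^2]\le cL^\beta\Phi(L).\tag{4.5}$$

Since $L$ is arbitrary, $\hat p$ converges in the disk, and by (4.2) so does $\hat h$. Statement (a) follows from (4.5) and $ab^{-\beta}\ge b^{1-\beta}/m\ge L^{\beta-1}/m$. For (b), note that (4.2) gives $\|\hat h\|^2\le c(a\|\hat p\|^2+D^2)$, and use (4.5), (4.3) and $D^2\le L^\beta\Phi(L)$. □

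The second multiplier shows how a single sweep controls the later ones.

**Lemma 4.3.** *For all $k,j\ge1$, all $i$ and all $L\ge2$,*

$$\text{(a)}\quad\|p_i^{(k+j)}-p_i^{(k)}\|^2\le cj\Delta_k^2,\qquad\qquad\text{(b)}\quad\sum_{t\ge km}\rho^{2t}\|h_t\|^2\le c\,\Delta_k\,(L\Phi(L))^{1/2}.$$

**Proof.** For $t\ge0$ put $g_t=h_{km+t}$ and $r_t=p_{km+t}-p_i^{(k)}$, where $i\equiv t+1$ modulo $m$. Formula (4.2), applied to the iteration restarted after sweep $k$, becomes

$$\hat g=(1-z)G^{-1}\hat r-\Gamma,\qquad\Gamma:=\frac{1-z}{1-z^m}\,G^{-1}\sum_i\big(x^{(k)}-p_i^{(k)}\big)z^{i-1}.\tag{4.6}$$

By (4.1), $\|x^{(k)}-p_i^{(k)}\|\le c\Delta_k$. Hence $\|\Gamma\|\le cab^{-1}\Delta_k$.

Define $(u_t)$ by $\hat u=(1-z^m)^\beta\hat r$, so that $\hat g=K\hat u-\Gamma$. Apply Lemma 3.2(b), with $\gamma=\beta$, to each residue class, taking $(p_i^{(k)},w_i^{(k)})$ as the pair with index $-1$. It gives $\sum_{t\le T}\langle u_t,g_t\rangle\le0$ for all $T$. So Lemma 4.1 applies with $\varepsilon=0$, and by (4.3),

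$$M[ab^\beta\|\hat r\|^2]=M[ab^{-\beta}\|\hat u\|^2]\le c\Delta_k^2M[ab^{\beta-2}]\le c\Delta_k^2L^{1-\beta}.\tag{4.7}$$

Cauchy's coefficient estimate and the Cauchy–Schwarz inequality now give

$$\rho^{2t}\|r_t\|^2\le\big(M[\|\hat r\|]\big)^2\le M[ab^\beta\|\hat r\|^2]\;M[a^{-1}b^{-\beta}]\le cL\Delta_k^2.$$

Taking $t=(j-1)m+i-1$ and $L=2mj$ proves (a).

From (4.6), (4.7) and (4.3) we also have $M[b^\beta\|\hat g\|^2]\le c\Delta_k^2L^{1-\beta}$. By Parseval's identity,

$$\sum_{t\ge km}\rho^{2t}\|h_t\|^2=M[\langle\hat h,z^{km}\hat g\rangle]\le\big(M[b^{-\beta}\|\hat h\|^2]\big)^{1/2}\big(M[b^\beta\|\hat g\|^2]\big)^{1/2}.$$

Statement (b) follows from Lemma 4.2(b). □

We can now prove the main result.

**Theorem 4.4.** *Let $C_1,\dots,C_m$, $m\ge2$, be closed convex sets with nonempty intersection in a real Hilbert space. Let $Q$ and $B$ be bounded and coercive, let $0<\omega<2$, and assume* (I) *or* (II). *Then, for any starting vectors $y_i^{(0)}$ and each $i$, the sequences $\{x_i^{(k)}\}$ and $\{p_i^{(k)}\}$ converge in norm to the solution $\bar x$ of* (P). *More precisely, with $\beta$ as in Lemma 3.3,*

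$$\|x_i^{(k)}-\bar x\|^2+\|p_i^{(k)}-\bar x\|^2\le c\,\Phi(k)\qquad(k\ge1),\tag{4.8}$$

*where $c$ depends only on $m,\omega,Q,B$. If a multiplier exists, the right side is $O(k^{-\beta})$.*

**Proof.** By Lemma 3.1 it suffices to prove (4.8). For $\nu\ge0$, let $I_\nu$ be the set of integers in $[2^\nu,2^{\nu+1})$, and let

$$\mu_\nu=\min_{k\in I_\nu}\Big\{\sum_i\|p_i^{(k)}\|^2+2^\nu\Delta_k^2\Big\}.$$

Let $k_\nu\in I_\nu$ attain this minimum.

Take $L=m2^{\nu+3}$. Every step $t$ in a sweep $k\in I_{\nu+1}$ satisfies $k_\nu m\le t\le L/2$. Bound the minimum $\mu_{\nu+1}$ by the average over $I_{\nu+1}$. Lemma 4.2(a) and Lemma 4.3(b), the latter with $k=k_\nu$, then give

$$\begin{aligned}
\mu_{\nu+1}&\le2^{-\nu-1}\sum_{k\in I_{\nu+1}}\sum_i\|p_i^{(k)}\|^2+\sum_{k\in I_{\nu+1}}\Delta_k^2\\
&\le c\,\Phi(2^\nu)+c\,\big(\mu_\nu\Phi(2^\nu)\big)^{1/2}\\
&\le c_1\Phi(2^\nu)+\tfrac14\mu_\nu ,
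\end{aligned}$$

where $c_1$ is a constant of the same kind as $c$.

Lemma 4.2 with $L=2m$ gives $\mu_0\le c_2\Phi(1)$, and we may take $c_2\ge4c_1$. Since $\Phi(2^\nu)\le2\Phi(2^{\nu+1})$, induction yields

$$\mu_\nu\le c_2\Phi(2^\nu)\qquad\text{for all }\nu.$$

For any $k\in I_{\nu+1}$, Lemma 4.3(a) now implies

$$\|p_i^{(k)}\|^2\le2\|p_i^{(k_\nu)}\|^2+c\,2^{\nu+2}\Delta_{k_\nu}^2\le c\mu_\nu\le c\,\Phi(k).$$

The case $k=1$ is covered by the bound on $\mu_0$. This proves (4.8) for the points $p_i^{(k)}$.

It remains to treat $x_t$. A step $t$ of sweep $k$ satisfies $k\le t+1\le mk$, so $\|p_t\|^2\le c\Phi(t+1)$. By Lemma 3.3 the Taylor coefficients of $G^{-1}$ decay geometrically. Hence (4.2) gives, for some $\lambda\in(0,1)$,

$$\|h_t\|\le c\sum_{j=0}^t\lambda^j\|p_{t-j}\|+c\lambda^tD.$$

By Lemma 3.1, $\Phi(t+1-j)\le(j+1)\Phi(t+1)$ and $D^2\le(t+1)\Phi(t+1)$. Thus $\|h_t\|^2\le c\Phi(t+1)\le c\Phi(k)$. Finally, (4.1) gives $x_t=p_t+(Q^{-1}-(\omega B)^{-1})h_t$, which completes the proof. □

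For $\theta=0$, $B=Q$ and $\omega=1$, Theorem 4.4 contains the convergence theorems of [4] and [9, Theorem 4.8]. We next show that the restrictions on $\theta$ and $\omega$ cannot be removed. The examples consist of subspaces, so they satisfy Han's constraint qualification.

**Theorem 4.5.** *Let $m\ge2$, $0<\omega<2$ and $y_i^{(0)}=0$.*

(a) *Let $Q$ be any coercive operator on $R^n$ with $\tan\theta\ge R\tan(\pi/(2m))$, and let $B=Q$ or $B=B_0$. Then there are $m$ lines with intersection $\{0\}$, and a point $d$, such that $\{x^{(k)}\}$ stays bounded away from $\bar x=0$.*

(b) *For every $\theta\in(\theta_m(\omega),\pi/2)$ there are a coercive $Q$ of angle $\theta$ on $R^4$, $m$ subspaces with intersection $\{0\}$, and a point $d$, such that for $B=Q$ the sequence $\{x^{(k)}\}$ stays bounded away from $\bar x=0$.*

**Proof.** If $C_i$ is a subspace, then $P_i$ is linear and $P_iy_i^{(k)}=0$. So one step of the method is

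$$x\mapsto x-\omega Q^{-1}B(x-P_ix).\tag{4.9}$$

(a) A linear change of coordinates transforms $Q$, $B$ and $B_0$ by the same congruence, and it preserves the problem, the method and the angle. We may therefore assume that the symmetric part of $Q$ is the identity and that its skew part is in real normal form. There is then an invariant plane, which we identify with $\mathbb C$, on which $Q$ is multiplication by $1+\mathrm i\tau$ and $B_0$ is multiplication by $1+\tau^2$.

In this plane let $\zeta=e^{\mathrm i\pi/m}$, and let $C_j$ be the real line spanned by $\zeta^j$. These lines repeat with period $m$. For either choice of $B$, the projector $P$ onto the real axis satisfies

$$Q^{-1}B(x-Px)=(\tau+\mathrm i)\,\mathrm{Im}\,x .$$

Take $d\in\mathbb C$, and write the point reached after $j$ steps as $\zeta^j\xi_j$. By (4.9), $\xi_j=T\xi_{j-1}$, where in real coordinates

$$T=\begin{pmatrix}1&-\omega\tau\\0&1-\omega\end{pmatrix}\begin{pmatrix}\cos\frac\pi m&\sin\frac\pi m\\-\sin\frac\pi m&\cos\frac\pi m\end{pmatrix}.$$

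We compute

$$\det(I-T)=(2-\omega)\Big(1-\cos\frac\pi m\Big)-\omega\tau\sin\frac\pi m=\omega\sin\frac\pi m\,\Big(R\tan\frac\pi{2m}-\tau\Big)\le0.$$

So $T$ has a real eigenvalue $\lambda\ge1$. If $d$ is a corresponding eigenvector, then $x^{(k)}=(-\lambda^m)^kd$.

(b) By (a), we may assume that $\omega<1$ and $\theta_m(\omega)<\theta<\arctan(R\tan(\pi/(2m)))$. Let $f$ be as in (3.2). By the intermediate value theorem there is $\varphi\in(0,\pi/m)$ such that

$$f(\varphi)+f(2\pi/m-\varphi)=\pi-2\theta.$$

On $\mathbb C^2=R^4$ take $Q=\mathrm{diag}(e^{-\mathrm i\theta},e^{\mathrm i\theta})$, which has angle $\theta$. Put

$$z_1=e^{\mathrm i\varphi},\qquad z_2=e^{\mathrm i(\varphi-2\pi/m)},\qquad n_j=\frac\omega{1-(1-\omega)z_j},\qquad\ell_j=(1-z_j)n_j.$$

By (3.2), $\ell_1$ has argument $-f(\varphi)$ and $\ell_2$ has argument $f(2\pi/m-\varphi)$. Hence there are $r_1,r_2>0$ with

$$r_1^2e^{-\mathrm i\theta}\ell_1+r_2^2e^{\mathrm i\theta}\ell_2=0.\tag{4.10}$$

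Define

$$p_t=(r_1z_1^{-t},\,r_2z_2^{-t}),\qquad x_t=(n_1r_1z_1^{-t},\,n_2r_2z_2^{-t}).$$

Then

$$\omega(p_t-x_{t-1})=x_t-x_{t-1}=(\ell_1r_1z_1^{-t},\,\ell_2r_2z_2^{-t}).$$

By (4.10), $Q(x_{t-1}-p_t)$ is orthogonal to the complex line $\mathbb Cp_t$. So $p_t$ is the projection of $x_{t-1}$ onto that line for $B=Q$.

Since $z_1^m=z_2^m$ and $z_1\ne z_2$, the lines $\mathbb Cp_t$ have period $m$ and intersection $\{0\}$. With $C_i=\mathbb Cp_{i-1}$ and $d=x_{-1}$, iteration (4.9) generates exactly the points $x_t$. Their norm is a positive constant. □

**Corollary 4.6.** *Let $Q$ be a coercive operator on $R^n$ and let $m\ge2$. Han's method converges to the solution of* (P) *for every $d$ and every $m$ closed convex sets with nonempty intersection if and only if $\theta(Q)<\pi/(2m)$.*

**Proof.** Take $\omega=1$ and $B=Q$ in Theorems 4.4 and 4.5(a). □

Theorem 4.5 shows that the threshold in (I) cannot be increased, and that for $\omega\ge1$ equality cannot be allowed. We have not decided the case $\omega<1$, $\theta=\theta_m(\omega)$.

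For $B=B_0$, part (a) shows that convergence for all sets in $R^n$ requires

$$R>\tan\theta\,\cot\frac{\pi}{2m}\ge\frac m2\tan\theta .$$

So for this choice of $B$, the lower bound on $R$ in (II) has the right order in $m$ and is within a factor $14/\cos\theta$ of the best possible. We do not claim that the rate in (4.8) is optimal.

The convergence of the normal vectors in [9, Theorem 4.10] also extends.

**Theorem 4.7.** *Let $H=R^n$, and let the hypotheses of Theorem 4.4 hold. Suppose that the sum of the subspaces $\operatorname{span}N_{C_i}(\bar x)$ is direct. Then* (P) *has exactly one multiplier, and $(w_1^{(k)},\dots,w_m^{(k)})$ converges to it.*

**Proof.** By (2.1) and Theorem 4.4, $p_i^{(k)}\to\bar x$ and $\sum_iw_i^{(k)}\to Q(d-\bar x)$. The normal cone mappings have closed graphs. If the tuples were unbounded, normalizing them and passing to a subsequence would give vectors $v_i\in N_{C_i}(\bar x)$, not all zero, with $\sum_iv_i=0$. This contradicts the hypothesis. So the tuples are bounded, and each accumulation point is a multiplier. The hypothesis allows at most one multiplier. □

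## 5. Applications

(1) *Nonsymmetric linear complementarity problems*

Let $A$ be a real square matrix with positive definite symmetric part, and consider the problem

$$0\le u\perp Au+q\ge0.$$

Divide the variables into $m\ge2$ blocks. Let $E_i$ be the inclusion of block $i$, and let $A_{ii}=E_i^TAE_i$. The block projected SOR method replaces, in turn, each block $u_i$ of the current vector $u$ by the solution $u_i^+$ of

$$0\le u_i^+\perp E_i^T(Au+q)+\omega^{-1}A_{ii}(u_i^+-u_i)\ge0.\tag{5.1}$$

When the $A_{ii}$ are diagonal this is the point method, which Cryer [6] studied for symmetric $A$.

In Section 2 take

$$Q=B=A^T,\qquad d=0,\qquad C_i=\{x:E_i^T(q-Ax)\ge0\}.$$

The intersection contains $A^{-1}q$. The cone $N_{C_i}(p)$ consists of the vectors $A^TE_iv$ with $0\le v\perp E_i^T(q-Ap)$. Put $y_i=E_iu_i$ and $x=-u$. Then (5.1) says precisely that $By_i^+\in N_{C_i}(p)$ for $p=x+\omega^{-1}(y_i-y_i^+)$. Thus (5.1) is one step of the method of Section 2.

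By Theorem 4.4, the SOR iterates converge from any starting point if $\theta(A)<\theta_m(\omega)$. Passing to the limit in (5.1) shows that the limit solves the complementarity problem. No diagonal dominance is needed, and the threshold depends on the number of blocks but not on their sizes. For two blocks, as in a red–black ordering, the condition is

$$\tan\theta(A)<\min\Big\{1,\frac{2-\omega}\omega\Big\}.$$

For linear equations, the two-block case can also be treated by Young's classical eigenvalue relation [19].

(2) *Parallel computation*

The dependence of the admissible angle on $m$ disappears if the projections are performed simultaneously, as in [8, 11]. Take $B=Q$, start from $x^{(0)}=d$ and $y_i^{(0)}=0$, and compute

$$p_i^{(k)}=P_i\big(x^{(k-1)}+y_i^{(k-1)}\big),\qquad y_i^{(k)}=x^{(k-1)}+y_i^{(k-1)}-p_i^{(k)},\qquad x^{(k)}=\frac1m\sum_ip_i^{(k)}.$$

This is Han's method in $H^m$ for two sets, namely $C_1\times\dots\times C_m$ and the diagonal, with the point $(d,\dots,d)$ and the operator $Q\oplus\dots\oplus Q$. Indeed, the projector onto the diagonal is averaging even when $Q$ is nonsymmetric, and the correction vector of the diagonal has mean zero and drops out.

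The product operator has the same angle as $Q$, and the product problem has the solution $(\bar x,\dots,\bar x)$. Hence Theorem 4.4 shows that $x^{(k)}\to\bar x$ in norm whenever $\theta(Q)<\pi/4$, for any finite number of closed convex sets with nonempty intersection.

## References

[1] B.H. Ahn, "Solution of nonsymmetric linear complementarity problems by iterative methods," *Journal of Optimization Theory and Applications* 33 (1981) 175–185.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer, 2017).

[3] H.H. Bauschke and A.S. Lewis, "Dykstra's algorithm with Bregman projections: A convergence proof," *Optimization* 48 (2000) 409–427.

[4] J.P. Boyle and R.L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in: *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics 37 (Springer, 1986) pp. 28–47.

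[5] Y.T. Chow, T. Wu and W. Yin, "Cyclic coordinate-update algorithms for fixed-point problems: Analysis and applications," *SIAM Journal on Scientific Computing* 39 (2017) A1280–A1300.

[6] C.W. Cryer, "The solution of a quadratic programming problem using systematic overrelaxation," *SIAM Journal on Control* 9 (1971) 385–392.

[7] R.L. Dykstra, "An algorithm for restricted least squares regression," *Journal of the American Statistical Association* 78 (1983) 837–842.

[8] N. Gaffke and R. Mathar, "A cyclic projection algorithm via duality," *Metrika* 36 (1989) 29–54.

[9] S.-P. Han, "A successive projection method," *Mathematical Programming* 40 (1988) 1–14.

[10] H. Hundal and F. Deutsch, "Two generalizations of Dykstra's cyclic projections algorithm," *Mathematical Programming* 77 (1997) 335–355.

[11] A.N. Iusem and A.R. De Pierro, "On the convergence of Han's method for convex programming with quadratic objective," *Mathematical Programming* 52 (1991) 265–284.

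[12] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization* 26 (2016) 57–95.

[13] J.-L. Lions and G. Stampacchia, "Variational inequalities," *Communications on Pure and Applied Mathematics* 20 (1967) 493–519.

[14] J. Park, "A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization," arXiv:2612.49630.

[15] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," *SIAM Journal on Optimization* 33 (2023) 2935–2961.

[16] P. Tseng, "Applications of a splitting algorithm to decomposition in convex programming and variational inequalities," *SIAM Journal on Control and Optimization* 29 (1991) 119–138.

[17] X. Wang and T.K. Pong, "Convergence rate analysis of a Dykstra-type projection algorithm," arXiv:2301.03026.

[18] J.C. Willems and R.W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Transactions on Automatic Control* 13 (1968) 539–549.

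[19] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).

[20] G. Zames and P.L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control* 6 (1968) 89–108.
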